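# How Should Tasks Be Divided Among Prompts? A Staircase Law for In-context Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Chang et al. (2025) study in-context linear regression when the task distribution is split into $K$ given parts, each with its own prompt. We ask what the best split achieves, for linear attention of depth $L$ with $n$ noisy examples in dimension $d$. Without prompts the optimal excess loss is $(d+o(1))\sigma^2/n$. We show that optimally assigned prompts remove a whole number of dimensions. If $K=n^{\kappa}$ and $3^L=n^{\lambda}$ with $\lambda<1/2$, then away from the jumps the factor $d$ becomes $\max\{0,\,d-\lfloor\kappa/(1/2-\lambda)\rfloor\}$. We locate every jump up to a constant factor in $K$, and we find the exponent of the loss for all $\kappa,\lambda\ge0$. In particular, two prompts are worth $\Theta(\min\{n,3^L\sqrt n\})$ additional examples, whereas a fixed split into Gaussian components is worth $O(1)$. If the parts must be convex, then away from the jumps no predictor improves at first order on the one-layer model of Chang et al.

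## 1 Introduction

A sequence model can learn about its task from the examples in its context and from a task-specific prompt. Chang et al. (2025) analyze how these two sources combine in linear regression. They write the task distribution as a mixture of $K$ Gaussians, attach a prompt $P_k$ and possibly a prediction head to component $k$, and solve

$$\min_{\text{weights},\,P_1,\dots,P_K}\ \mathbb E\big[(y-f(Z,P_k))^2\big]$$

for one layer of linear attention. At the optimum the task-specific parameters supply the mean of the component, and attention learns the deviation from that mean. They call this *covariance-mean decoupling*.

Their objective fixes which tasks share a prompt. Anyone who builds a dictionary of prompts also makes that choice. If every task $\beta$ uses the prompt that serves it best, the objective becomes

$$\min_{\text{weights},\,P_1,\dots,P_K}\ \mathbb E_\beta\ \min_{k}\ \mathbb E\big[(y-f(Z,P_k))^2\mid\beta\big].\tag{1}$$

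This raises three questions.

- **Q1.** How many examples can $K$ prompts be worth?
- **Q2.** How does the best loss depend on the number of prompts and on depth?
- **Q3.** When is covariance-mean decoupling the best use of a prompt?

Our contributions answer them in turn.

1. **The value of a dictionary.** The relative reduction in excess loss is of order $\min\{1,K3^L/\sqrt n\}$ (Theorem 1).
2. **A staircase law.** Prompts remove dimensions from the regression problem one at a time, and each dimension costs $\log_2(\sqrt n/3^L)$ bits of prompt index (Theorem 2). We also find the rate after all dimensions are gone (Theorem 3). For slowly growing dictionaries there is a depth threshold at $\frac12\log_3n$ (Corollary 1).
3. **The range of covariance-mean decoupling.** With convex cells a dimension costs $\log_2\sqrt n$ bits for every predictor, and the decoupled one-layer model attains this cost (Theorem 4). Lowering the cost requires both depth and non-convex cells.

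## 2 Related work

**In-context learning and prompts.** Linear attention can implement gradient descent on the context (von Oswald et al., 2023; Ahn et al., 2023). Our starting point is Chang et al. (2025), whose theory covers one layer and a given Gaussian mixture, and who treat deeper models experimentally. Genewein et al. (2025) view prompt tuning as conditioning a Bayesian predictor. Raj and Reddy (2026) show that, under a communication budget, depth helps for tree-like priors and does not help for Gaussian priors. In our problem it helps even when the global prior is Gaussian.

Le Scao and Rush (2021) measured empirically how many examples a prompt is worth. Nguyen et al. (2026) compute such an equivalent sample size for task descriptions in regression. For a reliable description of fixed precision, it tends to a constant. These works take the relation between tasks and prompts as given. Optimizing that relation makes the value of one bit grow with $n$.

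**Coding with side information.** Problem (1) is a one-shot instance of the problem of Wyner and Ziv (1976). The prompt index is the message and the examples are the decoder's side information. Our construction uses the classical idea of binning, in which one index is reused for distant regions (Servetto, 2000; Zamir et al., 2002). Nagle et al. (2024) relate prompt compression for a fixed language model to this literature. What is new here is the effect of limiting the depth of the decoder.

**Tools.** Our lower bounds give a quantitative form, for polynomial estimators, of Le Cam's (1953) theorem that superefficiency occurs only on null sets. They combine the information inequality method of Hodges and Lehmann (1951) with the standard use of Bézout's theorem to bound volumes (Yomdin and Comte, 2004). Our rounding polynomial is in the spirit of Hermite–Fejér interpolation. Doing arithmetic in spare token coordinates is also standard (Akyürek et al., 2023).

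## 3 Setup and Preliminaries

We write $[d]=\{1,\dots,d\}$ and $t_+=\max\{t,0\}$. The Euclidean norm is $|\cdot|$, the Frobenius norm is $\|\cdot\|_F$, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable. The dimension, the noise level and the task and feature distributions are fixed. Constants $c,C>0$ depend only on them, and $C_r$ may also depend on $r$. The symbol $\asymp$ means equality up to constant factors.

### 3.1 In-context learning

A task $\beta\in\mathbb R^d$ has density $\rho$, a finite mixture of nondegenerate Gaussians. A single Gaussian is allowed. The rows of $X\in\mathbb R^{n\times d}$ and the query $x$ are i.i.d. $\mathcal N(0,\Sigma_x)$ with $\Sigma_x\succ0$. The labels are $Y=X\beta+\xi$ and $y=x^\top\beta+\xi_{n+1}$, with independent $\mathcal N(0,\sigma^2)$ noise and $\sigma>0$.

**Definition 1 (Task partition).** A $K$-partition is a possibly randomized assignment of an index $k\in[K]$ to $\beta$, independent of the features and the noise. It is *convex* if $k$ is a function of $\beta$ whose level sets, called cells, are convex.

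The setting of Chang et al. is the case where $k$ is the label of the Gaussian component.

### 3.2 Linear attention with prompts

**Definition 2 (Prompted network).** Choose a width $p\ge d+1$. The rows of the input $Z$ are the prompt tokens $P_k\in\mathbb R^{m\times p}$, the examples $(x_i,y_i,0)$ and the query $(x,0,0)$. Each of $L\ge1$ layers applies

$$Z\leftarrow Z+\sum_{a}(ZA_aZ^\top)\,\mathsf M\,ZV_a ,$$

with its own finite set of attention heads $(A_a,V_a)$ and the mask $\mathsf M=\mathrm{diag}(1,\dots,1,0)$. The prediction $f_k$ is the inner product of the final query row with a prediction head $h_k\in\mathbb R^p$.

The multi-layer model of Chang et al. has $p=d+1$, $m=1$ and one attention head per layer.

### 3.3 Optimizing the partition

The risk of prompt $k$ on task $\beta$ and the excess loss are

$$R_k(\beta)=\mathbb E[(f_k-x^\top\beta)^2\mid\beta],\qquad \mathcal E=\mathbb E(f_k-y)^2-\sigma^2 .$$

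The best partition sends each task to a prompt of least risk. Hence the optimal excess loss is

$$\mathcal E^\star(K,L)=\inf\int\min_{k\in[K]}R_k\,d\rho ,$$

where the infimum runs over all networks of depth $L$, all prompts and all prediction heads. Set

$$\tau=\frac{\sigma}{\sqrt n},\qquad \eta=\frac{3^L}{\sqrt n},\qquad d_{\rm eff}=\frac{\mathcal E^\star(K,L)}{\tau^2}.$$

The substitution $x\mapsto\Sigma_x^{-1/2}x$, $\beta\mapsto\Sigma_x^{1/2}\beta$ can be absorbed into the network. It preserves Gaussian mixtures and convex sets. We therefore assume $\Sigma_x=I$.

**Baseline.** Two steps of gradient descent, which ignore $k$, have excess loss at most $d\tau^2+Cn^{-2}$ (Lemma 4). Conversely, let $k$ label the Gaussian components, with weights $\pi_k$ and covariances $\Sigma_k$. Jensen's inequality applied to the posterior covariance shows that every predictor has

$$\mathcal E\ge\sum_k\pi_k\operatorname{tr}\big[(\Sigma_k^{-1}+\tau^{-2}I)^{-1}\big]\ge d\tau^2-Cn^{-2}.$$

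So $d\tau^2$ is the first-order optimum both without prompts and with the Gaussian partition. That partition is worth $O(1)$ examples.

## 4 Main Results

All lower bounds on the loss in this section remain true if each index has its own separately trained network. The deep networks that match them have shared weights, one prompt token, a shared prediction head, width $9d+2$ and $O(d)$ attention heads per layer.

### 4.1 The optimal loss

**Theorem 1 (Value of $K$ prompts).** For all sufficiently large $n$, all $K\ge2$ and all $L\ge11$,

$$\boxed{\,c\min\{1,K\eta\}\le d-d_{\rm eff}\le C\min\{1,K\eta\}.\,}$$

Let $n_{\rm eq}=\sigma^2d/\mathcal E^\star$ be the number of examples at which the baseline has the same loss. For fixed $K\ge2$, Theorem 3 below gives $d_{\rm eff}\asymp1$, so

$$n_{\rm eq}-n\asymp\min\{n,\,3^L\sqrt n\}.$$

Once $K\eta$ is large, the loss falls in steps.

**Theorem 2 (Staircase law).** Let $j\in[d]$.

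**(a)** For all $n,K,L$, we have $d_{\rm eff}\ge d-j+1-CK\eta^j$.

Now let $K$ and $L\ge11$ depend on $n$, with $\eta\to0$.

**(b)** If $K\eta^j\to\infty$, then $\limsup d_{\rm eff}\le d-j$.

**(c)** If $K\eta^j\asymp1$, then $d-j<\liminf d_{\rm eff}\le\limsup d_{\rm eff}<d-j+1$.

In particular, let $K=n^{\kappa+o(1)}$ and $3^L=n^{\lambda+o(1)}$, with $\lambda<1/2$ and $\kappa/(1/2-\lambda)\notin[d]$. Then

$$\boxed{\,d_{\rm eff}\longrightarrow\Big(d-\Big\lfloor\frac{\kappa}{1/2-\lambda}\Big\rfloor\Big)_+ .\,}$$

Thus the $j$th dimension disappears at $K\asymp\eta^{-j}$. Between two such thresholds, even a polynomial increase in $K$ has no first-order effect. For example, take $d=10$ and $K=n^{1/4}$. The limit is $10$ at constant depth, $8$ at $\lambda=0.4$, $4$ at $\lambda=0.46$ and $0$ at $\lambda=0.48$.

After the last step, the rate in $n$ changes.

**Theorem 3 (Large dictionaries).** For all $n,K,L$,

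$$\mathcal E^\star(K,L)\ge c\min\big\{n^{-1},\ K^{-2/d}\max\{9^{-L},n^{-1}\}\big\}.$$

If $K=n^{\kappa+o(1)}$ and $3^L=n^{\lambda+o(1)}$ with $\kappa,\lambda\ge0$, this bound has the correct exponent:

$$\boxed{\,\mathcal E^\star(K,L)=n^{-\max\{1,\ 2\kappa/d+\min\{1,2\lambda\}\}+o(1)}.\,}$$

**Corollary 1 (Depth threshold).** Let $K\to\infty$ with $K=n^{o(1)}$, and fix $\epsilon>0$. If $L\le(\frac12-\epsilon)\log_3n$, then $d_{\rm eff}\to d$. If $L\ge\frac12\log_3n$, then $d_{\rm eff}\to0$.

### 4.2 Why the loss falls in steps

The examples already locate $\beta$ to accuracy $\tau$. A prompt helps at first order by supplying finer information. In our construction it says that certain coordinates of $\beta$ lie very near a grid of about $3^L$ points. The network estimates each such coordinate from the examples and rounds the estimate to the grid, which removes its noise. The grid can be this large because one layer computes the triple-angle formula.

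A prompt that acts on $j$ coordinates serves about $3^{Lj}$ separate thin boxes, of total mass about $\eta^j$. So about $\eta^{-j}$ prompts are enough for most tasks.

Conversely, the bias of a network is a polynomial in $\beta$ of degree at most $3^L$. To save more than $j-1$ dimensions at a task, the bias must be $O(\tau)$ there while varying in $j$ independent directions. Bézout's theorem limits the total saving of this kind to $O(\eta^j)$ per prompt.

## 5 Convex Cells and Covariance-Mean Decoupling

Chang et al. (2025, Proposition 1) show that one layer with task-specific prompts and prediction heads attains the optimal loss of the decoupled predictor

$$f_k=x^\top\mu_k+x^\top WX^\top(Y-X\mu_k).\tag{2}$$

On convex partitions, this predictor needs no more prompts than any other.

**Theorem 4 (Convex cells).**

**(a)** Let $0\le j\le d$ and $\omega=(Kn^{-j/2})^{1/d}\ge1$. There is a convex $K$-partition on which one layer, with width $d+1$, one attention head and one prompt token, achieves

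$$\mathcal E/\tau^2\le d-j+C\omega^{-2}.$$

**(b)** Let $j\in[d]$ and $Kn^{-j/2}\to0$. For every sequence of convex $K$-partitions and all measurable predictors $f_k(X,Y,x)$,

$$\liminf\mathcal E/\tau^2\ge d-j+1.$$

For $K=n^{\kappa+o(1)}$ with $2\kappa\notin[d]$, the best convex partition therefore gives the limit $(d-\lfloor2\kappa\rfloor)_+$, whatever the predictor. By Theorem 2(a), non-convex partitions do no better at depth $o(\log n)$. At logarithmic depth they can do much better. In the second regime of Corollary 1, they achieve $o(1/n)$, while every convex partition leaves $(d-o(1))\sigma^2/n$.

## 6 Discussion

The results concern population optima in fixed dimension with positive noise. We do not analyze training and report no experiments. The best partitions depend on $\beta$ at resolution $n^{-1/2}$, so they describe prompts selected with accurate knowledge of the task. Our deep constructions are wider than $d+1$ and use several attention heads, and we have not tried to reduce the constant $11$. The limiting shape of each transition in Theorem 2(c) remains open.

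# Appendix

## A Lemmas

We use that $\rho$ is positive and Lipschitz, has finite differential entropy, and satisfies $\rho(\beta)\le Ce^{-c|\beta|^2}$.

### A.1 Lower bounds

In Lemmas 1–3, $f$ is the output of a depth-$L$ network with a fixed prompt and prediction head, and $R$ is its risk.

**Lemma 1 (Information inequality).** There is a polynomial map $b:\mathbb R^d\to\mathbb R^d$ of degree at most $3^L$ such that

$$\frac{R(\beta)}{\tau^2}\ge\frac{|b(\beta)|^2}{\tau^2}+\sum_{i=1}^d(1-s_i)^2,\tag{3}$$

where $s_1\ge\dots\ge s_d$ are the singular values of the Jacobian $\nabla b(\beta)$.

**Proof.** Each layer is cubic in its input, so $f$ is a polynomial of degree at most $3^L$ in $(X,Y,x)$. Put $\hat\beta(X,Y)=\mathbb E_x[xf]$. The coordinates of $x$ are orthonormal, so Bessel's inequality gives

$$R(\beta)\ge\mathbb E[|\hat\beta-\beta|^2\mid\beta].\tag{4}$$

The bias $b(\beta)=\mathbb E\hat\beta(X,X\beta+\xi)-\beta$ is a polynomial of degree at most $3^L$.

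The score $S=X^\top\xi/\sigma^2$ is centered and has covariance $\tau^{-2}I$. Gaussian integration by parts in $\xi$ gives $\mathbb E[\hat\beta S^\top]=I+\nabla b$. Projecting each coordinate of $\hat\beta-\beta$ onto the constants and the coordinates of $S$ yields

$$R\ge|b|^2+\tau^2\|I+\nabla b\|_F^2 .$$

Finally apply Mirsky's inequality $\|A-A'\|_F^2\ge\sum_i(s_i(A)-s_i(A'))^2$ with $A=I$ and $A'=-\nabla b$. ∎

**Lemma 2 (Volume bound).** For $j\in[d]$ and $t>0$,

$$\int_{\{|b|\le t\}}s_1\cdots s_j\,d\rho\le C(3^Lt)^j .$$

**Proof.** The product $s_1\cdots s_j$ is the operator norm of the matrix of $j\times j$ minors of $\nabla b$. It is therefore at most $\sum_{I,J}|\det\partial_Jb_I|$, summed over $j$-element sets $I,J\subset[d]$.

Fix $I$, $J$ and the coordinates $\beta_{J^c}$. By Bézout's theorem, for each $v\in\mathbb R^j$ the system $b_I=v$ has at most $3^{Lj}$ solutions $\beta_J$ with nonzero Jacobian determinant. The area formula gives

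$$\int\mathbf 1\{b_I\in[-t,t]^j\}\,|\det\partial_Jb_I|\,d\beta_J\le3^{Lj}(2t)^j .$$

Use $\rho(\beta)\le Ce^{-c|\beta_{J^c}|^2}$, integrate over $\beta_{J^c}$, and sum over $I,J$. ∎

**Lemma 3 (Sets of small risk).** For $j\in[d]$ and $0<\epsilon\le1/(8d+4)$,

$$\int(d-j+1-R/\tau^2)_+\,d\rho\le C\eta^j,\tag{5}$$

$$\rho\{R/\tau^2\le d-j+\epsilon\}\le C(\sqrt\epsilon\,\eta)^j+C\,\mathbf 1\{j<d\}\,(\eta/\epsilon)^{j+1}.\tag{6}$$

**Proof.** Suppose the integrand in (5) is positive. Then $|b|\le\sqrt d\,\tau$ by (3). Since $(1-s_i)^2\ge1-2s_j$ for $i\ge j$, inequality (3) also gives

$$0<d-j+1-R/\tau^2\le2ds_j-\sum_{i<j}(1-s_i)^2 .$$

For $i<j$ this implies $1-2s_i\le(1-s_i)^2\le2ds_i$, so $s_i\ge1/(2d+2)$. The integrand is thus at most $2ds_j\le Cs_1\cdots s_j$. Lemma 2 proves (5).

For (6), put $s_{d+1}=0$ and split the set in two. Where $s_{j+1}\le\epsilon$, inequality (3) gives

$$|b|^2/\tau^2+\sum_{i\le j}(1-s_i)^2\le(2d+1)\epsilon\le\tfrac14 .$$

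There $s_1\cdots s_j\ge2^{-j}$ and $|b|\le C\sqrt\epsilon\,\tau$. Where $s_{j+1}>\epsilon$, we have $j<d$, $s_1\cdots s_{j+1}\ge\epsilon^{j+1}$ and $|b|\le\sqrt d\,\tau$. Apply Lemma 2 to each part. ∎

### A.2 The construction

**Lemma 4 (Two gradient steps).** Let $\theta'=X^\top Y/n$ and $\theta=\theta'+X^\top(Y-X\theta')/n$. Conditionally on $\beta$, for $i\in[d]$ and $2\le q\le n$,

$$\|\theta_i-\beta_i\|_2^2\le\tau^2+\frac{C(1+|\beta|^2)}{n^2},\qquad \|\theta_i-\beta_i\|_q\le C\Big(|\beta|\frac qn+\sqrt{\frac qn}\Big).$$

**Proof.** With $G=I-X^\top X/n$ and $\zeta=X^\top\xi/n$, we have

$$\theta-\beta=-G^2\beta+(I+G)\zeta .$$

Each entry of $G$ and $\zeta$ is an average of $n$ independent centered sub-exponential variables. By Bernstein's inequality its $L^q$ norm is at most $C\sqrt{q/n}$ for $2\le q\le2n$. Hölder's inequality gives the second claim.

Given $X$, the vector $(I+G)\zeta$ is centered with covariance $\tau^2(I+G-G^2-G^3)$. Since $\mathbb EG=0$, the same moment bounds give the first claim. ∎

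Let $D=3^\ell\ge81$ and let $r\ge2$ be an integer. Define the grid

$$\mathcal U_D=\{\sin(\pi m/D):m\in\mathbb Z,\ |m|\le D/6\}\subset[-\tfrac12,\tfrac12].$$

It extends beyond $\pm1/4$, and its gaps are at most $\pi/D$. Starting from $v=u$ and $w=1-u^2$, apply $\ell$ times the map

$$(v,w)\mapsto(3v-4v^3,\ w-4v^2w).\tag{7}$$

This produces polynomials $v(u)$ and $w(u)$ of degrees $D$ and $D+1$. By the triple-angle formulas,

$$v(\sin\alpha)=\sin D\alpha,\qquad w(\sin\alpha)=\cos\alpha\cos D\alpha .$$

Let $\Phi_r,\Psi_r$ be the Taylor polynomials of order $r-1$ at zero of

$$\Phi(t)=D\Big(\cos\frac{\arcsin t}{D}-1\Big),\qquad \Psi(t)=\frac{D\sin(\arcsin(t)/D)}{t\sqrt{1-t^2}} .$$

The rounding polynomial is

$$Q(u)=u+\frac{u\,\Phi_r(v)-vw\,\Psi_r(v)}{D}.$$

Its degree is at most $(r+2)D$.

**Lemma 5 (Rounding).** For $u_0\in\mathcal U_D$, $u\in\mathbb R$ and $N\ge(r+2)D$,

$$|Q(u)-u_0|\le C_r\big(D^{r-1}|u-u_0|^r+(4|u-u_0|)^N\big).$$

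**Proof.** The functions $\Phi,\Psi$ are even and analytic in the complex unit disc. On $|t|\le1/2$ they are bounded uniformly in $D$. By Cauchy's estimates, their Taylor coefficients of order $l$ are at most $C2^l$ in absolute value.

First suppose $D|u-u_0|\le1/8$. Write $u_0=\sin(\pi m/D)$, $\alpha=\arcsin u$ and $\varphi=D\alpha-\pi m$. Then $|\varphi|\le2D|u-u_0|\le1/4$. Also $v=(-1)^m\sin\varphi$ and $vw=\cos\alpha\sin\varphi\cos\varphi$. Hence

$$u_0=\sin(\alpha-\varphi/D)=u+\frac{u\Phi(v)-vw\Psi(v)}D .$$

The Taylor remainders are at most $C_r|v|^r$, so $|Q(u)-u_0|\le C_rD^{r-1}|u-u_0|^r$.

Next suppose $|u|\le1$ and $D|u-u_0|>1/8$. Since $|v|,|w|\le1$, we have $|Q(u)-u|\le C_r/D$. Thus $|Q(u)-u_0|\le C_r|u-u_0|$, which gives the same bound.

Finally suppose $|u|>1$. By Chebyshev's extremal inequality, a polynomial of degree at most $N$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|u|)^N$ at $u$. Apply this to $(Q-u_0)/C_r$ and use $2|u|\le4|u-u_0|$. ∎

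**Lemma 6 (The network).** Let $B\ge1$. There is a network of depth $\ell+r+5$ and width $9d+2$, with $O(d)$ attention heads per layer and a shared prediction head, with the following property. For each $(a,\mu)\in\{0,1\}^d\times\mathbb R^d$, some one-token prompt makes it output $x^\top\hat\beta$, where

$$\hat\beta_i=\begin{cases}\theta_i,&a_i=0,\\ \mu_i+BQ\big((\theta_i-\mu_i)/B\big),&a_i=1.\end{cases}$$

**Proof.** Call the coordinates after the first $d+1$ *registers*. They are zero on the examples and the query. The prompt token holds $1$, $a$ and $\mu$ in its registers and is zero elsewhere.

For coordinates $i_1,\dots,i_4$ and a scalar $\gamma$, one attention head can update every token $z$ by

$$z[i_4]\mathrel{+}=\gamma\,z[i_1]\sum_{z'\text{ unmasked}}z'[i_2]\,z'[i_3].$$

If all four coordinates are registers, only the prompt token changes and only the prompt token contributes to the sum. Using the register that holds $1$, a layer can therefore replace each register by any polynomial of degree at most three in the registers. This takes one attention head for each monomial of the increment.

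Two more operations are available. A head with score $z[\text{one}]\,y'$ and value $x'$ writes $X^\top Y$ into the prompt's registers. If the registers hold a vector $\theta'$, a head with score $\theta'^\top x'$ and value $x'$ writes $X^\top X\theta'$ into them. Neither changes any other token.

The layers act as follows.

1. Two layers compute $\theta$.
2. One layer sets $u_i=v_i=(\theta_i-\mu_i)/B$ and $w_i=1-(\theta_i-\mu_i)^2/B^2$.
3. The next $\ell$ layers apply (7) to each pair $(v_i,w_i)$.
4. The next $r$ layers compute $\phi_i=a_i\Phi_r(v_i)$ and $\psi_i=a_i\Psi_r(v_i)$ by Horner's rule.
5. One layer adds $(B/D)(u_i\phi_i-v_iw_i\psi_i)$ to $\theta_i$, which gives $\hat\beta_i$.
6. One layer uses the score $x^\top\hat\beta$ and the value $z'[\text{one}]$ to write $x^\top\hat\beta$ into the label coordinate of the query.

The prediction head reads that coordinate. The registers are $1,a,\mu,\theta,u,v,w,\phi,\psi$, which is $8d+1$ coordinates. ∎

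The *default prompt* has $a=0$. By Lemma 4 its risk satisfies, for all $\beta$,

$$R(\beta)\le d\tau^2+C(1+|\beta|^2)n^{-2}.\tag{8}$$

For $j\in[d]$ and an integer $M\ge1$, put $\Delta=\pi B/(DM)$. Let $\mathcal P(j,M)$ be the dictionary of $M^j$ prompts with $a_i=1$ and $\mu_i\in\{0,\Delta,\dots,(M-1)\Delta\}$ for $i\le j$, and $a_i=\mu_i=0$ for $i>j$.

Its *codewords* are the numbers $t\Delta+Bu_0$ with $t\in\{0,\dots,M-1\}$ and $u_0\in\mathcal U_D$. Let $\Omega_B=[-B/4,B/4]^d$. A task is *$\delta$-covered* if it lies in $\Omega_B$ and each of its first $j$ coordinates is within $\delta$ of a codeword.

**Lemma 7 (Dictionaries).** Let $81\le D\le\sqrt n$, $1\le B\le\sqrt n$ and $0<\delta\le\pi B/D$. Let $n$ be sufficiently large, depending on $r$.

**(i)** For each $\delta$-covered task, some prompt in $\mathcal P(j,M)$ has

$$R(\beta)\le(d-j)\Big(\tau^2+\frac{C(1+|\beta|^2)}{n^2}\Big)+C_r\big(\delta^2+\tau^2(D\tau)^{2r-2}\big).\tag{9}$$

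**(ii)** Every task in $\Omega_B$ is $\Delta$-covered.

**(iii)** If $\Delta\le1/8$, the $\delta$-covered tasks have mass at least $c\min\{1,\delta/\Delta\}^j$.

The constants do not depend on $B$, $D$ or $M$.

**Proof.** (i) Choose the prompt so that, for each $i\le j$, some $u_0\in\mathcal U_D$ has $|\beta_i-\mu_i-Bu_0|\le\delta$. Put $u_i=(\theta_i-\mu_i)/B$ and $N=\lceil n^{2/3}\rceil$. For large $n$ we have $(r+2)D\le N\le n/2$. Since $|\beta|\le CB$, Lemma 4 gives

$$\|u_i-u_0\|_{2r}\le\frac{C_r\tau+\delta}{B},\qquad \|u_i-u_0\|_{2N}\le Cn^{-1/6}+\frac{\pi}{81}\le\frac18 .$$

By Lemma 5,

$$\|\hat\beta_i-\beta_i\|_2\le\delta+C_r(D/B)^{r-1}(\tau^r+\delta^r)+C_rB2^{-N}\le C_r\big(\delta+\tau(D\tau)^{r-1}\big).$$

The last step uses $D\delta/B\le\pi$ and $B2^{-N}\le\tau^r$. Apply Lemma 4 to the coordinates $i>j$ and sum the squared errors.

(ii) For $\beta_i\in[-B/4,B/4]$ there is a grid point $u_0$ with $0\le\beta_i-Bu_0<\pi B/D=M\Delta$. Take $t=\lfloor(\beta_i-Bu_0)/\Delta\rfloor$.

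(iii) The interval $[-1/4,1/4]$ contains at least $1/(16\Delta)$ disjoint open intervals of length $4\Delta$. Apply (ii) to their midpoints. Each interval then contains the open $\min\{\delta,\Delta\}$-neighborhood of a codeword. These neighborhoods have total length at least $\frac18\min\{1,\delta/\Delta\}$. Take the product over $i\le j$ and use $\rho\ge c$ on $\Omega_1$. ∎

## B Proofs for Section 4

A network can be padded with zero layers, so $\mathcal E^\star$ is nonincreasing in $L$. It is also nonincreasing in $K$. The terms $C(1+|\beta|^2)n^{-2}$ in (8) and (9) integrate to $O(n^{-2})$.

### B.1 Proof of Theorem 1

For any $K$ risk functions and $j\in[d]$,

$$\min_kR_k/\tau^2\ge d-j+1-\sum_k(d-j+1-R_k/\tau^2)_+ .$$

Integrating and using (5) gives

$$d_{\rm eff}\ge d-j+1-CK\eta^j.\tag{10}$$

The case $j=1$, together with $d_{\rm eff}\ge0$, proves the right-hand inequality.

For the left-hand inequality take $r=2$ and $B=1$. Fix $0<\epsilon\le\min\{1,\sigma\}$ with $2C_2\epsilon^2\le1/2$, where $C_2$ is the constant in (9). Let $D$ be the largest power of $3$ not exceeding $\min\{3^{L-7},\epsilon/\tau\}$. For large $n$ we have $81\le D\le\sqrt n$, and the network of Lemma 6 has depth at most $L$.

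Use the default prompt together with $\mathcal P(1,K-1)$, and put $\delta=\epsilon\tau\le\pi/D$. By (9), each $\delta$-covered task has a prompt of risk at most $(d-\frac12)\tau^2+Cn^{-2}$. Since $\Delta\le\pi/81$, Lemma 7(iii) shows that these tasks have mass at least

$$c\min\{1,\epsilon\tau D(K-1)/\pi\}\ge c'\min\{1,K\eta\}.$$

All other tasks use the default prompt. Hence

$$d_{\rm eff}\le d-\tfrac{c'}2\min\{1,K\eta\}+C/n .$$

The last term is negligible because $\min\{1,K\eta\}\ge n^{-1/2}$. ∎

### B.2 Proof of Theorem 2

Part (a) is (10). For the upper bounds in (b) and (c), take $r=2$, $D=3^{L-7}$ and a fixed $B\ge1$. Then $D\tau\asymp\eta\to0$, and $K\to\infty$ in both parts.

**Part (b).** Use the default prompt and $\mathcal P(j,M)$ with $M=\lfloor(K-1)^{1/j}\rfloor$. Since $M\eta\to\infty$, we have $\Delta=o(\tau)$. Apply (9) with $\delta=\Delta$ on $\Omega_B$, and (8) elsewhere. This gives

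$$\limsup d_{\rm eff}\le d-j+d\,\rho(\Omega_B^c).$$

Now let $B\to\infty$.

**Part (c), lower bound.** Consider any $K$ networks of depth $L$. By (6) and a union bound,

$$\rho\{\min_kR_k/\tau^2\le d-j+\epsilon\}\le C\epsilon^{j/2}K\eta^j+CK(\eta/\epsilon)^{j+1}.$$

For a small fixed $\epsilon$ and large $n$, this is at most $1/2$. Therefore

$$\int\min_k\frac{R_k}{\tau^2}\,d\rho\ge d-j+\frac\epsilon2-\sum_k\int\Big(d-j-\frac{R_k}{\tau^2}\Big)_+d\rho .$$

The sum is zero if $j=d$. Otherwise it is $O(K\eta^{j+1})=o(1)$ by (5).

**Part (c), upper bound.** Combine the default prompt with the dictionaries

$$\mathcal P\big(j-1,\lfloor(K/3)^{1/(j-1)}\rfloor\big)\quad\text{and}\quad\mathcal P\big(j,\lfloor(K/3)^{1/j}\rfloor\big),$$

omitting the first when $j=1$. All of these prompts use the same network.

Since $K\eta^{j-1}\to\infty$, the argument for (b) shows that every task in $\Omega_B$ has a prompt of risk at most $(d-j+1+o(1))\tau^2$. When $j=1$, the default prompt does this.

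The second dictionary has $\Delta\asymp B\tau$. Take $\delta=\epsilon\tau$ with $\epsilon$ as in B.1. By Lemma 7, a subset of $\Omega_B$ of mass at least $c'B^{-j}$ has risk at most $(d-j+\frac12+o(1))\tau^2$. Here $c'>0$ does not depend on $B$. Hence

$$\limsup d_{\rm eff}\le d-j+1-\tfrac{c'}2B^{-j}+d\,\rho(\Omega_B^c).$$

Since $\rho(\Omega_B^c)\le Ce^{-cB^2}$, a large fixed $B$ makes this smaller than $d-j+1$.

**The limit.** Let $j=\min\{d,\lfloor\kappa/(1/2-\lambda)\rfloor\}$. The bound $\limsup d_{\rm eff}\le d-j$ follows from (b), or from (8) if $j=0$. The matching lower bound follows from (a) with $j+1$ in place of $j$, and is trivial if $j=d$. ∎

### B.3 Proof of Theorem 3

**Lower bound.** Apply (6) with $j=d$ and $\epsilon=c\min\{1,(K\eta^d)^{-2/d}\}$. If $c$ is small, at least half of the mass has $\min_kR_k>\epsilon\tau^2$. Thus

$$\mathcal E^\star\ge c\min\{n^{-1},K^{-2/d}9^{-L}\}.\tag{11}$$

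The second ingredient is the classical Shannon lower bound. Let $\Sigma$ be the covariance of $\rho$. Gaussians maximize entropy for a given covariance, and $\log\det$ is concave. So the mutual information satisfies

$$I(\beta;X,Y)\le\tfrac12\log\det(I+\Sigma/\tau^2)\le\tfrac d2\log n+C .$$

The conditional differential entropy therefore obeys $h(\beta\mid X,Y,k)\ge-\frac d2\log n-\log K-C$. By (4) and the same maximum-entropy property,

$$\mathcal E\ge\frac{d}{2\pi e}\exp\Big(\frac2d\,h(\beta\mid X,Y,k)\Big)\ge cK^{-2/d}n^{-1}.\tag{12}$$

Use (11) when $9^{-L}\ge n^{-1}$ and (12) otherwise.

**Upper bound.** Theorem 4(a), with $j=0$ and with $j=d$, gives $\mathcal E^\star\le C\min\{n^{-1},K^{-2/d}\}$. This settles the cases $\kappa=0$ and $\lambda=0$.

Otherwise fix $0<\lambda'<\min\{\lambda,1/2\}$ and an integer $r\ge2$ with $(2r-2)(\frac12-\lambda')\ge2\kappa/d$. Put $D=3^{\lfloor\lambda'\log_3n\rfloor}$ and $B=\log n$. For large $n$, the network of Lemma 6 has depth at most $L$.

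Use the default prompt and $\mathcal P(d,\lfloor(K-1)^{1/d}\rfloor)$. On $\Omega_B$, inequality (9) bounds the risk by

$$C_r\big(\Delta^2+\tau^2n^{-2\kappa/d}\big)=n^{-2\lambda'-2\kappa/d+o(1)}.$$

By (8), the complement of $\Omega_B$ contributes $O(e^{-c\log^2n})$. Let $\lambda'$ increase to $\min\{\lambda,1/2\}$. ∎

### B.4 Proof of Corollary 1

In the first case $K\eta\to0$. Combine (10) for $j=1$ with Theorem 4(a) for $j=0$.

In the second case choose $L'\le L$ with $\eta'=3^{L'}/\sqrt n\asymp K^{-1/(2d)}$. Then $L'\to\infty$, $\eta'\to0$ and $K\eta'^d\to\infty$. Apply Theorem 2(b) at depth $L'$ with $j=d$. ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 4(a)

We realize (2) by the construction of Chang et al., adjusted for the residual connection. For symmetric invertible $W$, take

$$A=\mathrm{diag}(W,0),\quad V=I,\quad h_k=(-\mu_k,1),\quad P_k=\big(W^{-1}\mu_k,\ 2+\mu_k^\top W^{-1}\mu_k\big).$$

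The residual connection contributes $-x^\top\mu_k$, the prompt contributes $2x^\top\mu_k$, and the examples contribute $x^\top WX^\top(Y-X\mu_k)$. The sum is (2). Its loss is continuous in $W$, so the loss of a singular diagonal $W$ can be approached arbitrarily closely.

We use Pierce's lemma (Graf and Luschgy, 2000, Section 6). It states that a real random variable with finite third moment has, for every $M$, an $M$-point quantizer with mean squared error at most $C/M^2$. The cells of such a quantizer are intervals.

Quantize each of $\beta_1,\dots,\beta_j$ with $\lfloor\omega\sqrt n\rfloor$ points, and each other coordinate with $\lfloor\omega\rfloor$ points. The product partition has at most $K$ convex cells. Let $\mu_k$ be the quantized vector and put $\gamma=\beta-\mu_k$. Let $W$ be diagonal, with its first $j$ entries equal to $0$ and the others equal to $1/n$.

A coordinate $i\le j$ contributes $\mathbb E\gamma_i^2\le C/(\omega^2n)$ to the excess loss. A coordinate $i>j$ contributes

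$$\frac{\sigma^2+\mathbb E|\gamma|^2+\mathbb E\gamma_i^2}{n}\le\tau^2+\frac{C}{\omega^2n}.$$

Summing over coordinates proves the claim. ∎

### C.2 Proof of Theorem 4(b)

**Step 1: Reduction to Gaussian denoising.** Inequality (4) holds for every predictor of finite loss. Fix $\epsilon\in(0,1)$. Put $t=(1-\epsilon)\tau$ and $T=\beta+tg$, with $g\sim\mathcal N(0,I)$ independent of everything else.

The event $\{t^2XX^\top\preceq\sigma^2I\}$ has probability $1-o(1)$. On it, $Y$ has the same conditional law as $XT+\xi'$, where $\xi'\sim\mathcal N(0,\sigma^2I-t^2XX^\top)$. For each such $X$, an estimator based on $(k,Y)$ can thus be simulated from $(k,T)$. Since $g=(T-\beta)/t$,

$$\mathcal E\ge(1-o(1))\,t^2\inf_{\hat g}\mathbb E|g-\hat g(k,T)|^2.\tag{13}$$

**Step 2: Most cells are wide in $d-j+1$ directions.** Choose $\omega\to\infty$ with $K(\omega\tau)^j\to0$. Fix $\Lambda>0$. Let $S_k$ be the closure of the intersection of cell $k$ with the ball $\{|\beta|\le\Lambda\}$.

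By John's theorem, if $S_k$ has nonempty interior, it contains an ellipsoid whose dilation by $d$ about its center contains $S_k$. Call the cell *thin* if $S_k$ has empty interior or the $j$th shortest semi-axis is at most $\omega\tau$. The thin sets $S_k$ have total volume at most $C\Lambda^{d-j}K(\omega\tau)^j=o(1)$.

For a cell that is not thin, let $\Pi_k$ be the orthogonal projection onto its $d-j+1$ longest axes. For a thin cell, let $\Pi_k$ be any orthogonal projection of that rank.

Consider a cell that is not thin, with ellipsoid center $o$. Let $h\ne0$ lie in the range of $\Pi_k$, and suppose $\gamma=|h|/(\omega\tau)\le1$. Both $o$ and $o+h/\gamma$ lie in $S_k$. Convexity gives

$$(1-\gamma)S_k+\gamma o+h\subset S_k\cap(S_k+h).$$

Consequently,

$$\operatorname{vol}\big(S_k\,\triangle\,(S_k+h)\big)\le2d\gamma\operatorname{vol}(S_k).\tag{14}$$

**Step 3: Noise in these directions cannot be recovered.** Let $\nu_k$ be $\rho$ restricted to cell $k$, and put $T'=\beta+t(I-\Pi_k)g$. The total variation distance between the laws of $(g,k,T)$ and $(g,k,T')$ is

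$$\mathrm{TV}=\frac12\,\mathbb E_g\sum_k\int|\nu_k(\beta-t\Pi_kg)-\nu_k(\beta)|\,d\beta .$$

Fix $g$. The parts of the cells outside the ball contribute at most $2\rho\{|\beta|>\Lambda\}$ to the sum. Inside the ball, thin cells contribute $o(1)$. By (14), and since $\rho$ is bounded and Lipschitz, the other cells contribute at most

$$C(\tau+\omega^{-1})\,|g|\sum_k\operatorname{vol}(S_k)=o(1).$$

The sum never exceeds $2$, so Fatou's lemma gives $\limsup\mathrm{TV}\le\rho\{|\beta|>\Lambda\}$.

Given $k$, the vector $\Pi_kg$ is independent of $T'$. By Anderson's inequality, among balls of a given radius the centered one has the largest standard Gaussian measure. Hence, for every $\Gamma>0$ and every $\hat g$,

$$\begin{aligned}\mathbb E|g-\hat g(k,T)|^2&\ge\mathbb E\min\{\Gamma,|\Pi_kg-\Pi_k\hat g(k,T')|^2\}-\Gamma\cdot\mathrm{TV}\\&\ge\mathbb E\min\{\Gamma,\chi^2_{d-j+1}\}-\Gamma\cdot\mathrm{TV}.\end{aligned}$$

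Insert this into (13). Let $n\to\infty$, then $\Lambda\to\infty$, then $\Gamma\to\infty$, and finally $\epsilon\to0$. This gives $\liminf\mathcal E/\tau^2\ge d-j+1$. ∎
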